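# Nonparametric Regression under Endogenous Selection with a Linear Proxy: Minimax Rates Free of Ill-Posedness

Claude

*Autonomous unpublished manuscript*

We determine the minimax rate for estimating a regression function when the outcome is missing for reasons that depend on the outcome itself. One of the $d$ covariates is assumed to be a proxy: it is linear in the outcome and the other covariates, up to an error that is independent of these variables and of selection. The coefficients, the error distribution and the selection rule are unknown. Nothing is assumed about the smoothness of the error or the zeros of its characteristic function, and the selection probability may be discontinuous or vanish on part of the support. We require a slope bounded away from zero, a nondegenerate population of respondents, a bounded density for the outcome and the other covariates, and tails of order at most $\exp(-cu^{\nu})$. For a regression function of Hölder smoothness $s$ with $2s+d>2$, in the interior of a region where the covariate density is bounded below, the minimax mean squared error is of exact order $((\log n)^{2/\nu}/n)^{2s/(2s+d)}$. For bounded variables it is the complete-data rate. We also obtain the minimax sup-norm rate, conservative confidence intervals and bands under undersmoothing, and a rate for endogenous regressors under standard sieve conditions. The proofs rest on a Bernstein inequality for one factor of a product of entire functions.

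*Keywords:* Endogenous selection, shadow variable, inverse problem, minimax rate, empirical Bayes, Bernstein inequality, uniform confidence bands.

*JEL classification:* C14, C26

## 1. Introduction

Let $Y^*$ be an outcome that is recorded only when a binary indicator $\Delta$ equals one, and let $X$ be a vector of covariates that is always recorded. We want to estimate $\varphi(x)=\mathbf E[Y^*|X=x]$. If $\Delta$ depends on $Y^*$, a regression on the respondents is biased. One remedy is a covariate that is independent of selection given the outcome, often called a shadow variable; see Tang et al. [2003], D'Haultfoeuille [2010] and Zhao and Shao [2015]. The inverse selection probability $g$ then solves $Tg=1$, where $T\phi=\mathbf E[\Delta\phi(Y^*)|X]$. This equation is ill-posed, and $g$ may be estimable only at a logarithmic rate.

Breunig, Mammen and Simoni [2017], henceforth BMS, observed that $\varphi$ need not inherit this rate. If $M_{id}$ denotes multiplication by the outcome, then $\varphi=TM_{id}\,g$, so the operator inverted in the first step is applied again in the second. They obtain the complete-data rate under completeness, positivity of the selection probability, sufficient smoothness of $g$, and their Assumption 5(iv),
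$$\|TM_{id}\phi\|\leqslant C\|T\phi\|\quad\text{for all }\phi. \tag{1.1}$$
Condition (1.1) comes close to assuming the cancellation. It restricts an unknown operator, and it fails already for bivariate normal $(Y^*,X)$ with constant selection probability: for the Hermite polynomial of degree $j$, the ratio of the two norms is at least $\sqrt j$. This leaves two questions. Does the ill-posedness cancel because of the model itself, and what does endogenous selection cost?

We answer both when $X=(X_1,X_2)\in\mathbb R\times\mathbb R^{d-1}$ contains a linear proxy,
$$X_1=\beta Y^*+\gamma^\top X_2+\varepsilon,\qquad \varepsilon\perp\!\!\!\perp(\Delta,Y^*,X_2). \tag{1.2}$$
This extends the measurement error example with which BMS motivate their exclusion restriction. The distribution of $\varepsilon$ is unknown and is restricted only in its tails. It may be discrete, uniform or supersmooth, and its characteristic function may have zeros of any multiplicity. Selection may even be deterministic, as in $\Delta=\mathbb 1\{Y^*>c\}$.

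Our main result holds under the regularity conditions listed in the abstract (Assumptions 3 and 4, with $2s+d>2$). The minimax mean squared error is of order
$$\Big(\frac{L_n^2}{n}\Big)^{2s/(2s+d)},\qquad L_n\asymp(\log n)^{1/\nu},$$
where $L_n$ bounds the range of the sample and is constant for bounded variables. One estimator attains this bound for all error distributions and selection rules in the class, with one constant. With complete data, the integrated risk has the same order with $L_n=1$. Thus selection costs only a constant factor when the variables are bounded. Otherwise it has an unavoidable cost, which is set by the tails and does not grow with the degree of ill-posedness.

The reason is an inequality for entire functions. If $K$ and $H$ are the characteristic functions of the error and the signal, the data determine $KH$, whereas the regression depends on $K'H$. Theorem 3.1 shows that, for compactly supported distributions, averages of $|K'H|$ are controlled by slightly stronger averages of $|KH|$, up to an exponentially small term. This holds however small either factor is. The version with equal $L^2$ norms, which is the analogue of (1.1), is false. We have not found the inequality in the literature.

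Several ingredients have a history. Little [1994] uses the regression of the proxy on the outcome among respondents in a normal model. Li et al. [2023] estimate mean functionals without identifying $g$, assuming that a dual integral equation has a solution. Breunig and Haan [2021] treat selectively missing covariates, and Bücker [2026] treats shadow variables of vanishing relevance, which we exclude.

For $d=1$, the function $\varphi$ is also the posterior mean in the empirical Bayes problem of Robbins [1956]. Exact formulas for such means, and the dual Stein identities, are studied by Stein [1981], Averkamp and Houdré [2006], Raphan and Simoncelli [2011] and Torres [2026]. Averaging an approximate solution of the dual equation is the method of Pensky [1997a,b], who derives rates for known error densities. Choosing the solution by convex optimization follows Donoho [1994] and Ignatiadis and Wager [2022]. Chen and Wu [2026] give sharp bounds for Gaussian errors. For more general known errors, Vashistha et al. [2026] obtain deconvolution rates, which are logarithmic in the supersmooth case (cf. Fan [1991]). Belomestny and Goldenshluger [2021] study deconvolution when $K$ has zeros of a prescribed structure. What we add is a bound on the size of the dual solution that is uniform over error distributions, and the exact minimax rates that follow from it.

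Model (1.2) is narrower than the exclusion restriction of BMS. Example 3.1 shows that some further restriction is needed: with a known analytic but nonlinear link, no polynomial rate is attainable.

Section 2 introduces the model and proves identification. Section 3 contains the inequality, the estimator, the minimax bounds and inference. Section 4 allows for endogenous regressors. Proofs are in the appendix.

## 2. Identification

### 2.1. Setup and Main Assumptions

We observe $(\Delta,\Delta Y^*,X)$. Write $V=(Y^*,X_2)\in\mathbb R^d$, $\theta=(\beta,\gamma)$ and $S=\theta^\top V$. If $d=1$, then $X_2$ and $\gamma$ are absent.

**Assumption 1.** *Model (1.2) holds with $\beta\neq0$.*

Assumption 1 implies $\Delta\perp\!\!\!\perp X_1\,|\,(Y^*,X_2)$, which is the restriction in Remark 2.1 of BMS. It does not restrict the joint distribution of $(\Delta,Y^*,X_2)$. The error need not be centered.

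**Assumption 2.** *$\mathbf E\|V\|^2+\mathbf E\varepsilon^2<\infty$, $\mathbb P(\Delta=1)>0$, and $\mathrm{Var}(V|\Delta=1)$ is nonsingular.*

### 2.2. Identification and Idea of the Estimator

**Proposition 2.1.** *Under Assumptions 1 and 2, the vector $\theta$, the distribution $\mu$ of $\varepsilon$, and $\varphi$ are identified.*

No completeness condition is involved. If the characteristic function of $\varepsilon$ vanishes on an interval, the distribution of $Y^*$ need not be identified, but $\varphi$ is.

Since $Y^*=(X_1-\gamma^\top X_2-\varepsilon)/\beta$, a kernel estimator of $\varphi$ requires only moments of the form $\mathbf E[\varepsilon f(X)]$. Define
$$\mathrm{Res}_\mu(a,f)(u,w)=\int\big\{a(u+v,w)-v\,f(u+v,w)\big\}\,\mu(dv). \tag{2.1}$$
If this residual vanishes at every value $(u,w)$ of $(S,X_2)$, then $\mathbf E[\varepsilon f(X)]=\mathbf E[a(X)]$, and the right side involves only observed variables. The formal solution multiplies the Fourier transform of $f$ by $-iK'/K$, where $K$ is the characteristic function of $\mu$. This multiplier can have poles and can be arbitrarily large. We therefore ask only that the residual be very small for $u$ in a bounded range, and take the smallest $a$ that achieves this.

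### 2.3. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for Lebesgue $L^r$ norms. The Hölder norm $\|\cdot\|_{C^s}$ is based on derivatives of order less than $s$. Frequencies are $t=(t_1,t_2)\in\mathbb R\times\mathbb R^{d-1}$. Let $B_m=[-8m,8m]^d$, and for $\alpha\in L^4(B_m)$ put $a_\alpha(x)=\int_{B_m}\alpha(t)e^{it^\top x}dt$. Let $\mathcal F_m$ be the set of real functions
$$f(x)=\int_{[-m,m]^d}\phi(t)e^{it^\top x}dt\quad\text{with }|\phi|\leqslant1.$$
These include band-limited kernels of bandwidth $1/m$. Finally, $\mathcal B$ is the set of entire functions with $|F(z)|\leqslant e^{|\mathrm{Im}\,z|}$ for all $z\in\mathbb C$.

## 3. Nonparametric Regression with Sample Selection

### 3.1. An Inequality for One Factor of a Product

**Theorem 3.1.** *Let $1\leqslant p<q<\infty$. There is a constant $C$, depending only on $p$ and $q$, such that for all $K,H\in\mathcal B$ and all integers $N\geqslant1$,*
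$$\Big(\frac1N\int_{-N}^N|K'H|^p\Big)^{1/p}\leqslant C\Big(\frac1N\int_{-4N}^{4N}|KH|^q\Big)^{1/q}+Ce^{-N}.$$

Bernstein's classical inequality controls the sum $K'H+KH'$. Theorem 3.1 controls each term separately.

**Remark 3.1.** The theorem is false for $p=q=2$. For odd $M$ let $\zeta=e^{2\pi i/M}$. Let $K,H\in\mathcal B$ be positive multiples of the products of $e^{it/M}-\zeta^j$ over $0<j<M/2$ and over $M/2<j<M$. Then $KH=c\sum_{j=0}^{M-1}e^{ijt/M}$ has root mean square $c\sqrt M$, while
$$|K'H|(0)\geqslant\frac c2\sum_{0<j<M/2}\cot(\pi j/M)\gtrsim cM\log M.$$
Since $K'H$ has at most $M$ frequencies, its root mean square is at least of order $c\sqrt M\log M$. Now let $N\to\infty$ and then $M\to\infty$. □

By duality, the residual (2.1) can always be made small with a small $a$.

**Corollary 3.2.** *Let $L,m\geqslant1$, let $\mu$ be any probability measure on $[-L,L]$, and let $f\in\mathcal F_m$. There exists $\alpha\in L^4(B_m)$ with*
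$$\|\alpha\|_4\leqslant CLm^{d/4},\qquad \sup_{|u|\leqslant L,\;w}\big|\mathrm{Res}_\mu(a_\alpha,f)(u,w)\big|\leqslant CLm^de^{-Lm},$$
*where $C$ depends only on $d$.*

The corollary applies in particular to an empirical distribution, so the estimate of $\mu$ needs no smoothing.

### 3.2. The Estimator and its Rates of Convergence

Fix $A\geqslant1$, $s>0$ and $\nu\in(0,\infty]$, with the convention $1/\infty=0$.

**Assumption 3.** *(i) $|\beta|\geqslant1/A$, $\|\theta\|\leqslant A$, $\mathbb P(\Delta=1)\geqslant1/A$, and the eigenvalues of $\mathrm{Var}(V|\Delta=1)$ are at least $1/A$. (ii) $V$ has a Lebesgue density bounded by $A$. (iii) $\mathbb P(\|V\|+|\varepsilon|>Au^{1/\nu})\leqslant e^{-u}$ for all $u\geqslant1$.*

Sub-Gaussian variables correspond to $\nu=2$ and bounded variables to $\nu=\infty$. By (i) and (ii), the densities of $(S,X_2)$ and of $X$ are bounded by $A^2$. We denote the latter by $p_X$.

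**Assumption 4.** *On $[0,1]^d$ we have $p_X\geqslant1/A$ and $\|\varphi\|_{C^s}\leqslant A$.*

Let $\mathcal P$ be the class of distributions of $(\Delta,Y^*,X)$ that satisfy Assumptions 1, 3 and 4. We estimate $\varphi$ on $\mathcal X=[1/4,3/4]^d$. For convenience, the iid sample has size $3n$ and is split into blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $n$. For fixed $\delta>0$ and $C_0\geqslant2A(1+A)10^{1/\nu}$, the tuning parameters satisfy
$$L=L_n=C_0(\log n)^{1/\nu},\qquad n^\delta\leqslant m\leqslant n^{1/2-\delta},\qquad m^d\leqslant n^{1-\delta}. \tag{3.1}$$
We write $\sigma_n^2=L^2m^d$.

*First step.* Let $\widehat\theta=(\widehat\beta,\widehat\gamma)$ be the slope in the least squares regression of $X_1$ on a constant and $V$ among the respondents in $\mathcal I_1$. Let $\widehat\mu$ be the empirical distribution of $X_{1i}-\widehat\theta^\top V_i$ among the respondents in $\mathcal I_2$. For $f\in\mathcal F_m$ define
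$$\widehat\alpha_f=\arg\min\Big\{\|\alpha\|_4:\ \sup_{|u|\leqslant L,\;w}\big|\mathrm{Res}_{\widehat\mu}(a_\alpha,f)(u,w)\big|\leqslant n^{-3}\Big\}. \tag{3.2}$$
If this convex program is feasible, its solution is unique by uniform convexity of $L^4$. The program is invariant under $\alpha(t)\mapsto\overline{\alpha(-t)}$, so $\widehat a_f=a_{\widehat\alpha_f}$ is real. Our substitute for the unobserved product $Y^*f(X)$ is $\widehat y_f(X)$, where
$$\widehat y_f(x)=\widehat\beta^{-1}\big\{(x_1-\widehat\gamma^\top x_2)f(x)-\widehat a_f(x)\big\}\,\mathbb 1\{\|x\|\leqslant L\}.$$

*Second step.* Let $\mathbf q(u)$ be the vector of monomials of degree less than $s$, with first entry one. Let $\chi\geqslant0$ be a Schwartz function with $\chi(0)>0$ and spectrum in $[-1,1]^d$, scaled so that the entries of $\chi\mathbf q$ lie in $\mathcal F_1$. Put
$$\mathbf q_x(x')=\mathbf q(m(x'-x)),\qquad \mathbf f_x(x')=m^d\chi(m(x'-x))\,\mathbf q_x(x').$$
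The entries $f$ of $\mathbf f_x$ lie in $\mathcal F_m$, and $\widehat{\mathbf y}_x$ denotes the vector of the corresponding functions $\widehat y_f$. With $e_1$ the first unit vector, our local polynomial estimator is
$$\widehat\varphi_n(x)=e_1^\top\widehat Q_x^{-1}\frac1n\sum_{i\in\mathcal I_3}\widehat{\mathbf y}_x(X_i),\qquad \widehat Q_x=\frac1n\sum_{i\in\mathcal I_3}\mathbf f_x(X_i)\mathbf q_x(X_i)^\top. \tag{3.3}$$
We truncate it to $[-n,n]$ and set it to zero if any ingredient is undefined. We compute it on the grid $\mathcal X\cap n^{-1}\mathbb Z^d$ and use the nearest grid point elsewhere.

**Theorem 3.3.** *Under (3.1), for all large $n$,*
$$\sup_{P\in\mathcal P}\sup_{x\in\mathcal X}\mathbf E|\widehat\varphi_n(x)-\varphi(x)|^2\leqslant C\Big(m^{-2s}+\frac{L^2m^d}n\Big),$$
$$\sup_{P\in\mathcal P}\mathbf E\sup_{x\in\mathcal X}|\widehat\varphi_n(x)-\varphi(x)|^2\leqslant C\Big(m^{-2s}+\frac{L^2m^d\log n}n\Big).$$
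*If $2s+d>2$, the values of $m$ that balance the two terms satisfy (3.1) for some $\delta>0$. The bounds are then of order*
$$r_n=\Big(\frac{(\log n)^{2/\nu}}n\Big)^{2s/(2s+d)}\quad\text{and}\quad r_{n,\infty}=\Big(\frac{(\log n)^{1+2/\nu}}n\Big)^{2s/(2s+d)}.$$

In contrast to Theorem 3.1 of BMS, there is no bias term from the selection probability, which is never estimated. The tuning uses $s$ and the tail bound; we do not study adaptation. The next result shows that both rates are exact.

**Theorem 3.4.** *Let $A$ be sufficiently large, depending on $s$, $d$ and $\nu$. There is $c>0$ such that, for all large $n$ and every estimator $\widetilde\varphi$,*
$$\sup_{P\in\mathcal P}\mathbf E\int_{\mathcal X}|\widetilde\varphi-\varphi|^2\geqslant c\,r_n,\qquad \sup_{P\in\mathcal P}\mathbf E\sup_{\mathcal X}|\widetilde\varphi-\varphi|^2\geqslant c\,r_{n,\infty}.$$
*This remains true if $\theta$ and $\mu$ are known and the selection probability lies in $[2/5,2/3]$. If $Y^*$ is observed for every unit, the minimax integrated risk over $\mathcal P$ is of exact order $n^{-2s/(2s+d)}$.*

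The last rate is that of Stone [1982]. The gap for unbounded variables has a simple source. A central value of $X_1$ can arise from an extreme outcome offset by an extreme error. Such units move the regression by $L_n$ times their share of the population. If they do not respond, that share must be learned from the density of $X$ alone. The least favorable distributions in the proof are of this kind and depend on $n$.

**Corollary 3.5 (Empirical Bayes).** *Let $d=1$, $s>1/2$ and $X=Y^*+\varepsilon$, where $\varepsilon$ is independent of $Y^*$ and has a known distribution. Suppose that Assumptions 3(iii) and 4 hold and that $X$ has a density bounded by $A$. Then $r_n$ and $r_{n,\infty}$ are attainable from $n$ observations of $X$ alone, uniformly over all such error distributions and priors.*

**Remark 3.2.** If $d=1$ and $\varepsilon$ has a density $p_\varepsilon\in C^s(\mathbb R)$, then $p_X$ and $\varphi p_X=\mathbf E[Y^*p_\varepsilon(\cdot-\beta Y^*)]$ belong to $C^s$. Hence $\varphi\in C^s$ on intervals where $p_X$ is bounded below. A smoother error makes the equation for $g$ more ill-posed, but improves the guaranteed rate for $\varphi$. □

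**Example 3.1 (A nonlinear link).** We use moment matching as in Lepski et al. [1999]. Let $X=S+\varepsilon$ and $Y^*=\log(2+S)$, where $S\in[-1,1]$ and $\varepsilon$ is independent of $(S,\Delta)$ with standard normal density $p_\varepsilon$. Let $S$ have subdensity $1/4$ on $\{\Delta=1\}$ and $(1\pm P_N/2)/4$ on $\{\Delta=0\}$, where $P_N$ is the Legendre polynomial of degree $N\geqslant1$. Completeness holds, the selection probability lies in $[2/5,2/3]$, and the regression functions $\varphi_\pm$ are bounded in every $C^s([0,1])$ uniformly in $N$.

Since $P_N$ is orthogonal to polynomials of lower degree, Taylor's formula shows that the two densities of $X$ differ by at most $C\|p_\varepsilon^{(N)}\|_r/N!\leqslant C/\sqrt{N!}$ in $L^r$, for $r=1,\infty$. The respondents' data have the same law under both signs. The two models therefore cannot be distinguished reliably when $n=\lfloor c\sqrt{N!}\rfloor$ with $c$ small.

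The function $u\mapsto\log(2+u)\,p_\varepsilon(1/2-u)$ has no entire extension, so its integral against $P_N$ exceeds $e^{-CN}$ in modulus for infinitely many $N$. For those $N$,
$$|\varphi_+(1/2)-\varphi_-(1/2)|\geqslant ce^{-CN}-C/\sqrt{N!}=n^{-o(1)}.$$
By Le Cam's two-point bound, no estimator of $\varphi(1/2)$ has a polynomial rate uniformly over this family. □

### 3.3. Pointwise and Uniform Inference for the Regression Function

Fix any $c_*>0$. At grid points define
$$\widehat{\mathcal V}_n(x)=\max\Big\{c_*\sigma_n^2,\ \frac1n\sum_{i\in\mathcal I_3}\Big(e_1^\top\widehat Q_x^{-1}\big[\widehat{\mathbf y}_x(X_i)-\mathbf f_x(X_i)\widehat\varphi_n(x)\big]\Big)^2\Big\},$$
and extend it to $\mathcal X$ as before. The floor is needed because the variance can be of smaller order than $\sigma_n^2$ for some error distributions. It may make inference conservative.

**Theorem 3.6.** *Let (3.1) hold and let $nm^{-2s}=o(\sigma_n^2)$.*

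*(i) For every $P\in\mathcal P$, $x\in\mathcal X$ and $z>0$, with $\Phi$ the standard normal distribution function,*
$$\liminf_{n\to\infty}\mathbb P\Big(|\widehat\varphi_n(x)-\varphi(x)|\leqslant z\sqrt{\widehat{\mathcal V}_n(x)/n}\Big)\geqslant2\Phi(z)-1.$$

*(ii) Moreover,*
$$\inf_{P\in\mathcal P}\mathbb P\Big(|\widehat\varphi_n(x)-\varphi(x)|\leqslant\sqrt{3d\,\widehat{\mathcal V}_n(x)\log(n)/n}\ \text{ for all }x\in\mathcal X\Big)\to1.$$

As in BMS, the variance estimator needs no correction for the first step. Here this requires no condition on singular values.

## 4. Sample Selection with Endogenous Covariates

Suppose now that $Y^*=\psi(Z)+U$ with $\mathbf E[U|X]=0$, where $Z$ is always observed. Let $\mathbf p=(p_1,\dots,p_{k_n})^\top$ be basis functions of $Z$. Let $\mathbf f=(f_1,\dots,f_{M_n})^\top$ be instruments with $m^{d/2}f_j\in\mathcal F_m$, such as suitably normalized Meyer scaling functions. Put $\Gamma=\mathbf E[\mathbf f(X)\mathbf p(Z)^\top]$, let $\widehat\Gamma$ be its sample analogue on $\mathcal I_3$, and let $\kappa_n>0$ be the smallest eigenvalue of $\Gamma^\top\Gamma$. Define
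$$\widehat b_j=\frac{m^{-d/2}}n\sum_{i\in\mathcal I_3}\widehat y_{m^{d/2}f_j}(X_i),\qquad \widehat\psi_n=\mathbf p^\top(\widehat\Gamma^\top\widehat\Gamma)^{-1}\widehat\Gamma^\top\widehat b.$$
We write $\|\phi\|_Z^2=\mathbf E\phi^2(Z)$.

**Assumption 5.** *(i) The eigenvalues of $\mathbf E[\mathbf p(Z)\mathbf p(Z)^\top]$ are bounded, and $\|\widehat\Gamma-\Gamma\|=o_p(\sqrt{\kappa_n})$. (ii) There are uniformly bounded functions $\psi_n=\mathbf p^\top\vartheta_n$ with $\|\psi-\psi_n\|_Z\leqslant\delta_n$ and $\|\mathbf E[\mathbf f(X)(\psi-\psi_n)(Z)]\|\leqslant C\sqrt{\kappa_n}\,\delta_n$.*

These are approximation and stability conditions of the kind used with complete data by Blundell et al. [2007]. They do not involve selection.

**Theorem 4.1.** *Under Assumptions 1, 3 and 5 and condition (3.1),*
$$\|\widehat\psi_n-\psi\|_Z^2=O_p\Big(\delta_n^2+\frac{L_n^2M_n}{n\kappa_n}\Big).$$

For bounded variables and $M_n\asymp k_n$, this is the usual complete-data bound. The term $\kappa_{k_n}^{-1}\|T(E_{k_n}g-g)\|_X^2$ in Theorem 4.1 of BMS is absent.

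## A. Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In the proofs of Theorem 3.1 and Corollary 3.2 they depend only on the quantities named in the statements. In the other proofs of Section 3 they may depend on $s,d,\nu,A,\delta,C_0,\chi,c_*$, but not on $n$ or $P$, and $n$ is taken large uniformly in $P$.

### A.1. Proofs of Section 2

**Proof of Proposition 2.1.** Given $\Delta=1$, the error has law $\mu$ and is independent of $V$. Hence $\theta$ is the population least squares slope among respondents, and $\mu$ is the law of $X_1-\theta^\top V$ given $\Delta=1$.

Consider two observationally equivalent structures, and let $H$ be the difference of their characteristic functions of $(S,X_2)$. Then $K(t_1)H(t)=0$ for all $t$. Differentiation in $t_1$ gives $K'H=-K\,\partial_1H$, and so
$$(K'H)^2=-(KH)(K'\,\partial_1H)=0.$$
This is a standard step in differential algebra; see Kaplansky [1957]. Since $-iK'H$ is the difference of the two values of $\mathbf E[\varepsilon e^{it^\top X}]$, both structures have the same $\mathbf E[\varepsilon|X]$, and hence the same $\varphi$. □

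### A.2. Proofs of Section 3

We use two classical results.

(a) *Landau's lemma* (Titchmarsh [1986, §3.9, Lemma α]). Suppose that $F$ is analytic and $|F(z)/F(z_0)|<e^M$ on $|z-z_0|\leqslant R$, where $M>1$. Then $|F'(z)/F(z)-\sum_j(z-z_j)^{-1}|\leqslant CM/R$ on $|z-z_0|\leqslant R/4$. Here $C$ is absolute and the $z_j$ are the zeros of $F$ in $|z-z_0|\leqslant R/2$, with multiplicity.

(b) The Hardy–Littlewood maximal operator $\mathcal M$ and the maximal Hilbert transform $\mathcal H^*h(x)=\sup_{\tau>0}|\int_{|t-x|>\tau}h(t)(t-x)^{-1}dt|$ are bounded on $L^r(\mathbb R)$ for $1<r<\infty$ (Stein [1970, Chapters I and II]).

**Proof of Theorem 3.1.** Put $I=[-N,N]$ and $F=KH$. Define $r\in(1,\infty)$ by $1/p=1/q+1/r$, and let $r'$ be its conjugate exponent.

*Step 1: reduction to zeros.* Cauchy's estimate gives $|K''|\leqslant2e$ on $\mathbb R$. If $|K|\leqslant e^{-2N}$ on $I$, then Taylor's formula with a step of length $e^{-N}$ inside $I$ gives $|K'|\leqslant5e^{-N}$ on $I$, and we are done. We may thus assume that $|K(t_0)|>e^{-2N}$ for some $t_0\in I$, and that $H\not\equiv0$. Apply (a) to $K$ with $z_0=t_0$, $R=8N$ and $M=10N$. We obtain finitely many zeros $z_j$ of $K$, with $|z_j|\leqslant5N$, such that
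$$\Big|\frac{K'(t)}{K(t)}-\sum_j\frac1{t-z_j}\Big|\leqslant C,\qquad t\in I. \tag{A.1}$$

*Step 2: a local majorant.* Let $\varsigma(z)=(\sin(z/N)/(z/N))^N$. Then $\varsigma\in\mathcal B$, $\varsigma(0)=1$, and $|\varsigma(u)|\leqslant3^{-N}$ for real $|u|\geqslant3N$. For real $t$, the function $G_t(z)=F(t+z)\varsigma(z)$ is bounded by $e^{3|\mathrm{Im}\,z|}$. By the Paley–Wiener–Schwartz theorem its spectrum lies in $[-3,3]$.

Fix $\rho$ whose Fourier transform is smooth, supported in $[-4,4]$, and equal to one near $[-3,3]$. Then $|\rho(z)|\leqslant Ce^{4|\mathrm{Im}\,z|}(1+|z|)^{-2}$. The identity $G_t(z)=\int G_t(u)\rho(z-u)du$ holds for real $z$, and by analyticity for all $z$. Since $1+|u|\leqslant(1+|z|)(1+|z-u|)$, we get, for an absolute constant $C_1$,
$$|G_t(z)|\leqslant e^{5|z|}F^*(t),\qquad F^*(t):=C_1\int\frac{|G_t(u)|}{(1+|u|)^2}\,du.$$
Splitting the integral at $|u|=3N$ and using Minkowski's inequality gives
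$$\|F^*\|_{L^q(I)}\leqslant C\|F\|_{L^q[-4N,4N]}+CN^{1/q}3^{-N}. \tag{A.2}$$

For $F(t)\neq0$ put $\lambda(t)=\log(F^*(t)/|F(t)|)\geqslant0$. Each $z_j-t$ is a zero of $G_t$. Jensen's formula on the disc of radius $eR$ gives, for every $R>0$,
$$\#\{j:|z_j-t|\leqslant R\}\leqslant\sum_{|z_j-t|\leqslant R}\log\frac{eR}{|z_j-t|}\leqslant14R+\lambda(t). \tag{A.3}$$
Suppose that $k$ of the $z_j$ lie within distance one of $t$. The case $R=1$ reads $|F(t)|\leqslant e^{14-k}F^*(t)\prod_{|z_j-t|\leqslant1}|z_j-t|$. Therefore
$$|F(t)|\sum_{|z_j-t|\leqslant1}|t-z_j|^{-1}\leqslant ke^{14-k}F^*(t)\leqslant CF^*(t).$$
Together with (A.1), this shows that almost everywhere on $I$,
$$|K'H|\leqslant F^*\big(C+e^{-\lambda}|\Sigma|\big),\qquad \Sigma(t):=\sum_{|z_j-t|>1}\frac1{t-z_j}. \tag{A.4}$$

*Step 3: the distant zeros.* For an integer $l\geqslant1$ let $E_l=\{t\in I:F(t)\neq0,\ l-1\leqslant\lambda(t)<l\}$. We show by a Carleson packing argument that
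$$\|\Sigma\|_{L^r(E_l)}\leqslant ClN^{1/r}. \tag{A.5}$$
Assume that $E_l$ is nonempty. Let $h$ vanish outside $E_l$ with $\|h\|_{r'}\leqslant1$. Then $\int h\Sigma=\sum_jh_j$, where
$$h_j=\int_{|t-z_j|>1}\frac{h(t)}{t-z_j}\,dt.$$
Put $d_j=\max\{1,\mathrm{dist}(z_j,E_l)\}\leqslant6N$. Choose $t_j\in E_l$ with $|t_j-z_j|\leqslant2d_j$, and let $I_j=(t_j-d_j,t_j+d_j)\subset[-7N,7N]$.

Fix $x\in I_j$, so that $|x-z_j|\leqslant3d_j$. If $t\in E_l$ and $|t-z_j|>1$, then $|t-z_j|\geqslant d_j$. Hence the region $|t-x|\leqslant6d_j$ contributes at most $12\mathcal Mh(x)$ to $|h_j|$. On the region $|t-x|>6d_j$ we have $|t-z_j|\geqslant|t-x|/2>1$ and
$$\Big|\frac1{t-z_j}-\frac1{t-x}\Big|\leqslant\frac{6d_j}{|t-x|^2}.$$
Summing over dyadic shells, we conclude that
$$|h_j|\leqslant h^\sharp(x):=\mathcal H^*h(x)+C\mathcal Mh(x)\qquad\text{for all }x\in I_j.$$

For $\tau>0$ let $O_\tau$ be the union of the $I_j$ with $|h_j|>\tau$. It is contained in $\{h^\sharp>\tau\}\cap[-7N,7N]$. A component $O$ of $O_\tau$ has length $|O|\geqslant2$ and contains a point $t\in E_l$. Every $j$ with $I_j\subset O$ satisfies $|z_j-t|\leqslant2d_j+|O|\leqslant2|O|$. By (A.3) there are at most $28|O|+l\leqslant29l|O|$ such $j$. Thus $\#\{j:|h_j|>\tau\}\leqslant29l|O_\tau|$. Integrating over $\tau$ and using Hölder's inequality and (b),
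$$\sum_j|h_j|\leqslant29l\int_{-7N}^{7N}h^\sharp\leqslant ClN^{1/r}.$$
Duality now gives (A.5).

*Step 4: conclusion.* By (A.5), $\|e^{-\lambda}\Sigma\|_{L^r(I)}\leqslant CN^{1/r}\sum_{l\geqslant1}le^{1-l}\leqslant CN^{1/r}$. Hölder's inequality in (A.4) yields $\|K'H\|_{L^p(I)}\leqslant CN^{1/r}\|F^*\|_{L^q(I)}$. Insert (A.2) and divide by $N^{1/p}$. □

**Proof of Corollary 3.2.** Let $K$ be the characteristic function of $\mu$. Let $h$ be a complex measure on $[-L,L]\times\mathbb R^{d-1}$ with Fourier transform $H(t)=\int e^{it^\top x}h(dx)$. Define
$$\Lambda(h)=\iint vf(u+v,w)\,\mu(dv)\,h(du,dw)=-i\int\phi(t)K'(t_1)H(t)\,dt.$$
For $h\neq0$ and fixed $t_2$, the functions $z\mapsto K(z/L)$ and $z\mapsto H(z/L,t_2)/\|h\|_{TV}$ belong to $\mathcal B$. Theorem 3.1 with $p=1$, $q=4/3$ and $N=\lceil Lm\rceil\leqslant2Lm$ gives
$$\int_{-m}^m|K'H|\,dt_1\leqslant CLm^{1/4}\Big(\int_{-8m}^{8m}|KH|^{4/3}dt_1\Big)^{3/4}+CLme^{-Lm}\|h\|_{TV}.$$
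Integrating over $t_2\in[-m,m]^{d-1}$ and applying Hölder's inequality,
$$|\Lambda(h)|\leqslant c_1\|KH\|_{L^{4/3}(B_m)}+c_2\|h\|_{TV},\qquad c_1=CLm^{d/4},\quad c_2=CLm^de^{-Lm}.$$
By the Hahn–Banach theorem, the functional $(KH,h)\mapsto\Lambda(h)$ extends with the same bound to the product of $L^{4/3}(B_m)$ and the space of measures. Hence $\Lambda(h)=\int_{B_m}\alpha KH+\Lambda_2(h)$, where $\|\alpha\|_4\leqslant c_1$ and $|\Lambda_2(h)|\leqslant c_2\|h\|_{TV}$. For the point mass at $(u,w)$, the first term equals $\int a_\alpha(u+v,w)\mu(dv)$. The residual at $(u,w)$ is therefore at most $c_2$ in modulus. □

From now on $\mathbf E_*$ and $\mathbb P_*$ are conditional on the first two blocks, and $X$ is independent of these blocks. Put $\Xi=(1+A)(\|V\|+|\varepsilon|)$. Then $\max(\|X\|,|S|)\leqslant\Xi$, each moment of $\Xi$ is bounded by a constant, and $\mathbb P(\Xi>L/2)\leqslant n^{-10}$.

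**Lemma A.1.** *Let Assumptions 1 and 3 and condition (3.1) hold. There are an event $\mathcal E$ and a random variable $\mathcal R\geqslant0$, determined by the first two blocks, with $\mathbb P(\mathcal E^c)\leqslant Cn^{-4}$ and $\mathbf E[\mathcal R^2\mathbb 1_{\mathcal E}]\leqslant C$. On $\mathcal E$, for all $f\in\mathcal F_m$, the program (3.2) is feasible and*
$$\|\widehat y_f\|_\infty\leqslant CLm^d,\qquad \mathbf E_*\widehat y_f^{\,2}(X)\leqslant C\sigma_n^2,\qquad \big|\mathbf E_*\widehat y_f(X)-\mathbf E[Y^*f(X)]\big|\leqslant\frac{\mathcal R\sigma_n}{\sqrt n}.$$
*For each fixed $P$ we also have $\mathbf E[\mathcal R^2\mathbb 1_{\mathcal E}]\to0$.*

**Proof.** *Step 1: the event.* Let $\widetilde V=(1,V)$. By Assumption 3, the eigenvalues of $\mathbf E[\Delta\widetilde V\widetilde V^\top]$ are at least some $c>0$. If $\widehat G$ is its sample analogue on $\mathcal I_1$, then $\widehat\theta-\theta$ is a subvector of
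$$\widehat G^{-1}\frac1n\sum_{i\in\mathcal I_1}\Delta_i\widetilde V_i(\varepsilon_i-\mathbf E\varepsilon).$$
Let $\mathcal E_0$ be the event that the eigenvalues of $\widehat G$ are at least $c/2$, that $\|\widehat\theta-\theta\|\leqslant n^{(\delta-1)/2}$, and that $\mathcal I_2$ contains at least $n/(2A)$ respondents. Rosenthal's and Markov's inequalities, with a large enough moment, give $\mathbb P(\mathcal E_0^c)\leqslant Cn^{-4}$. Also $\mathbf E[\|\widehat\theta-\theta\|^2\mathbb 1_{\mathcal E_0}]\leqslant C/n$. Put $\mathcal E=\mathcal E_0\cap\{\max_{i\in\mathcal I_2}\Xi_i\leqslant L/2\}$.

On $\mathcal E$, the measure $\widehat\mu$ is supported in $[-L,L]$ and $|\widehat\beta|\geqslant1/(2A)$. Since $m\geqslant n^\delta$, Corollary 3.2 shows that (3.2) is feasible and $\|\widehat\alpha_f\|_4\leqslant CLm^{d/4}$. Hölder's inequality and Plancherel's identity give $\|\widehat a_f\|_\infty\leqslant CLm^d$ and $\|\widehat a_f\|_2\leqslant C\sigma_n$. Likewise $\|f\|_\infty\leqslant Cm^d$ and $\|f\|_2\leqslant Cm^{d/2}$. As $p_X\leqslant A^2$, the first two claims follow.

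*Step 2: the estimated slope.* Let $K$, $\widehat K$ and $H$ be the characteristic functions of $\mu$, $\widehat\mu$ and $(S,X_2)$. Holding $\widehat\theta$ fixed, let $D_1,D_2,\dots$ be independent of each other and of $(S,X_2)$, each with the law of $(\theta-\widehat\theta)^\top V$ given $\Delta=1$. Let $R$ be their characteristic function.

Given the first block and the selection indicators of the second, the residuals that define $\widehat\mu$ are iid with characteristic function $KR$. On $\mathcal E_0$ their second moment is bounded. Put
$$\zeta=\widehat K-KR,\qquad \xi=|\zeta|+|\zeta'|+\|\widehat\theta-\theta\|+n^{-1}.$$
Then $\mathbf E[\xi^2(t_1)\mathbb 1_{\mathcal E_0}]\leqslant C/n$ for every $t_1$.

We now work on $\mathcal E$. Since $|R'|\leqslant C\|\widehat\theta-\theta\|$, condition (3.1) gives $|1-R(t_1)|\leqslant1/2$ on $B_m$. Let $J=\lceil\log_2n\rceil$ and
$$\widetilde H(t)=H(t)\sum_{j=0}^{J-1}(1-R(t_1))^j.$$
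On $B_m$ we have $|\widetilde H|\leqslant2|H|$ and $|R\widetilde H-H|=|H||1-R|^J\leqslant|H|/n$. Moreover,
$$\widehat K\widetilde H-KH=\zeta\widetilde H+K(R\widetilde H-H),\qquad \widehat K'\widetilde H-K'H=\zeta'\widetilde H+KR'\widetilde H+K'(R\widetilde H-H).$$
Therefore
$$|\widehat K\widetilde H-KH|+|\widehat K'\widetilde H-K'H|\leqslant C\xi|H|\quad\text{on }B_m. \tag{A.6}$$

The function $\widetilde H$ is the Fourier transform of a signed measure $\widetilde h$. This measure is a linear combination of the laws of $(S+D_1+\dots+D_j,X_2)$, $0\leqslant j<J$, with coefficients of total modulus at most $2^J\leqslant2n$. Because $J\|\widehat\theta-\theta\|\leqslant1$, each of these laws gives mass at most $(1+AJ)n^{-10}$ to $\{|u|>L\}$.

The residual $\mathrm{Res}_{\widehat\mu}(\widehat a_f,f)$ is bounded by $n^{-3}$ on $\{|u|\leqslant L\}$, and by $CLm^d\leqslant Cn$ everywhere. Hence
$$\Big|\int_{B_m}(\widehat\alpha_f\widehat K+i\phi\widehat K')\widetilde H\,dt\Big|=\Big|\int\mathrm{Res}_{\widehat\mu}(\widehat a_f,f)\,d\widetilde h\Big|\leqslant Cn^{-2}. \tag{A.7}$$

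*Step 3: the bias.* Let $H_V(t)=\mathbf E[V\exp(it_1S+it_2^\top X_2)]$ and $\Theta=|H|+\|H_V\|$. Plancherel's identity and the bounded density of $(S,X_2)$ give $\|\Theta\|_2^2\leqslant C(1+\mathbf E\|V\|^2)\leqslant C$.

Removing the indicator from $\widehat y_f$ changes its mean by at most $CLm^dn^{-5}$, by the Cauchy–Schwarz inequality. Since $X_1-\widehat\theta^\top V=\varepsilon+(\theta-\widehat\theta)^\top V$, we obtain
$$\widehat\beta\big\{\mathbf E_*\widehat y_f(X)-\mathbf E[Y^*f(X)]\big\}=(\theta-\widehat\theta)^\top\!\int\phi KH_V\,dt-\int_{B_m}(\widehat\alpha_fK+i\phi K')H\,dt+O(n^{-2}).$$
By (A.6), (A.7) and Hölder's inequality, the right side is at most $CLm^{d/4}\|\xi\Theta\|_{L^{4/3}(B_m)}+Cn^{-2}$ in modulus. The third claim thus holds with
$$\mathcal R=C\sqrt n\,m^{-d/4}\|\xi\Theta\|_{L^{4/3}(B_m)}+C/n.$$
Since $2\geqslant4/3$, Minkowski's integral inequality gives
$$\mathbf E[\mathcal R^2\mathbb 1_{\mathcal E}]^{1/2}\leqslant Cm^{-d/4}\|\Theta\|_{L^{4/3}(B_m)}+C/n\leqslant C\|\Theta\|_2+C/n.$$
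Finally, for every fixed $m_0$,
$$m^{-d/4}\|\Theta\|_{L^{4/3}(B_m)}\leqslant C(m_0/m)^{d/4}+C\|\Theta\|_{L^2(B_{m_0}^c)}.$$
For fixed $P$, letting $n\to\infty$ and then $m_0\to\infty$ proves the last claim. □

**Proof of Theorem 3.3.** Passing to the nearest grid point changes $\varphi$ by at most $Cn^{-\min(s,1)}\leqslant C(m^{-s}+n^{-1})$. It therefore suffices to consider grid points $x$, of which there are at most $n^d$. By Assumption 4, the matrix
$$Q_x:=\mathbf E\widehat Q_x=\int\chi(u)\mathbf q(u)\mathbf q(u)^\top p_X(x+u/m)\,du$$
has eigenvalues bounded away from zero.

Write the Taylor polynomial of $\varphi$ at $x$, of degree less than $s$, as $\pi_x=\mathbf q_x^\top c_x$. The first entry of $c_x$ is $\varphi(x)$ and the others are $O(1/m)$. Put $W_i=\widehat{\mathbf y}_x(X_i)-\mathbf f_x(X_i)\pi_x(X_i)$, and let $\overline W$ be their average over $\mathcal I_3$. Before truncation,
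$$\widehat\varphi_n(x)-\varphi(x)=e_1^\top\widehat Q_x^{-1}\overline W. \tag{A.8}$$

We have $\|\mathbf E[\mathbf f_x(X)(\varphi-\pi_x)(X)]\|\leqslant Cm^{-s}$. On $[0,1]^d$ this follows from $|\varphi-\pi_x|(x')\leqslant C\|x'-x\|^s$ and $p_X\leqslant A^2$. Outside the cube, it follows from $\mathbf E|\varphi(X)|\leqslant C$ and the bound $\|\mathbf f_x\|(1+|\pi_x|)\leqslant Cm^{-s}$, which holds there because $\chi$ is a Schwartz function. By Lemma A.1, on $\mathcal E$,
$$\|W_i\|\leqslant CLm^d,\qquad \mathbf E_*\|W_i\|^2\leqslant C\sigma_n^2,\qquad \|\mathbf E_*W_i\|\leqslant C\big(\mathcal R\sigma_n/\sqrt n+m^{-s}\big). \tag{A.9}$$

Let $\epsilon_n=(m^d\log n/n)^{1/2}$. Bernstein's exponential inequality gives the following fact. If $n$ iid variables have modulus and second moment at most $Cm^d$, then their average is within $C\epsilon_n$ of its mean, except with probability $n^{-d-5}$. A union bound over the grid yields an event $\mathcal E'\subset\mathcal E$, of probability at least $1-Cn^{-4}$, on which
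$$\|\widehat Q_x-Q_x\|\leqslant C\epsilon_n,\qquad \|\overline W-\mathbf E_*W_i\|\leqslant CL\epsilon_n\qquad\text{for all grid points}. \tag{A.10}$$

On $\mathcal E'$, equation (A.8) gives $|\widehat\varphi_n(x)-\varphi(x)|\leqslant C\|\overline W\|$, since truncation cannot increase the error. The complement contributes at most $C(n+A)^2n^{-4}$ to either risk. By (A.9),
$$\mathbf E[\|\overline W\|^2\mathbb 1_{\mathcal E}]\leqslant C(\sigma_n^2/n+m^{-2s}),$$
which proves the first bound. The second follows from (A.9) and (A.10), because $\mathcal R$ does not depend on $x$. The stated rates result from $m^{2s+d}=n/L^2$ and $m^{2s+d}=n/(L^2\log n)$. □

**Proof of Theorem 3.4.** We use Theorem 2.5 of Tsybakov [2009] in the following form. Suppose that a baseline and $M\geqslant2$ alternatives have parameters at pairwise distance at least $2\varrho$. Suppose also that each alternative has Kullback–Leibler divergence at most $(\log M)/16$ from the baseline. Then every estimator has maximal squared risk at least $c\varrho^2$.

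*Step 1: construction.* Let $m$ be a large integer. We consider two designs:

- (I) $\eta=1/4$ and $\ell=4$;
- (II) for $\nu<\infty$, $\eta=m^{-\min(s,1)/2}$ and $\ell=(\log(1/\eta))^{1/\nu}$.

In both, $\eta\leqslant1/4$, $\ell\geqslant4$, $\ell\eta^2\leqslant1$ and $m^{-s}\leqslant\eta^2$ for large $m$. Take $\theta=(1,0)$. Let $\varepsilon$ be uniform on $[0,1]$ with probability $1-\eta$ and equal to $\ell$ otherwise. Define a density on $\mathbb R\times[0,1]^{d-1}$ by
$$p_0(y,w)=\frac{1-\eta}2\mathbb 1_{[-1,1]}(y)+\frac\eta3\mathbb 1_{[-\ell-1,-\ell+2]}(y).$$

Fix a smooth function $b\not\equiv0$, supported in $(0,1)^d$, whose integral in the first coordinate vanishes identically. Divide $\mathcal X$ into $m^d$ equal cubes, and let $b_j$ be the copy of $b$ transported to the $j$th cube, with the same height. For $\omega\in\{0,1\}^{m^d}$ put
$$h_\omega=c_0\ell^{-1}m^{-s}\sum_j\omega_jb_j.$$
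For small $c_0$ we have $|h_\omega|\leqslant\eta^2/12$. Under $P_\omega$, let $V$ have subdensity $p_0/2$ on $\{\Delta=1\}$ and subdensity
$$p_0(y,w)/2+\eta^{-1}h_\omega(y+\ell,w)\quad\text{on }\{\Delta=0\}.$$
The selection probability then lies in $[2/5,2/3]$.

*Step 2: membership in $\mathcal P$.* Assumptions 1, 3(i) and 3(ii) are immediate for $A\geqslant12$. The sum $\|V\|+|\varepsilon|$ exceeds $1+\sqrt d$ with probability at most $2\eta$, and it never exceeds $(3+\sqrt d)\ell$. The second bound gives Assumption 3(iii) in design (I). In design (II), use the first bound for $u\leqslant\log(1/(2\eta))$. For larger $u$ we have $u^{1/\nu}\geqslant2^{-1/\nu}\ell$, and the second bound applies when $A\geqslant2^{1/\nu}(3+\sqrt d)$.

A value of $X$ in $[0,1]^d$ arises either from $Y^*\in[-1,1]$ and a uniform error, or from $Y^*=X_1-\ell$ and $\varepsilon=\ell$. On that cube, therefore, $p_X=(1-\eta)^2/2+\eta^2/3+h_\omega\geqslant9/32$ and
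$$\varphi_\omega(x)=x_1-\tfrac12-(\ell-\tfrac12)\Psi(h_\omega(x)),\qquad \Psi(h)=\frac{\eta^2/3+h}{(1-\eta)^2/2+\eta^2/3+h}.$$
On $|h|\leqslant1/8$, each derivative of $\Psi$ is bounded and $\Psi'\geqslant c$, uniformly in $\eta$. Also $\ell\Psi(0)\leqslant C$ and $\|\ell h_\omega\|_{C^s}\leqslant C$. Writing $\Psi(h)=\Psi(0)+h\Psi_1(h)$ with $\Psi_1$ smooth, we get $\|\varphi_\omega\|_{C^s}\leqslant C$. Thus $P_\omega\in\mathcal P$ for large $A$. Moreover,
$$|\varphi_\omega-\varphi_{\omega'}|\geqslant c\ell|h_\omega-h_{\omega'}|. \tag{A.11}$$

*Step 3: divergences.* We compare $P_\omega$ with the baseline $\omega=0$. In design (I), the $\chi^2$ divergence of one complete observation is $6\eta^{-3}\|h_\omega\|_2^2\leqslant C\|h_\omega\|_2^2$.

In design (II), consider the observed data. The respondents' part does not depend on $\omega$. The nonrespondents' subdensity of $X$ changes in two places. On $[0,1]^d$ it changes by $h_\omega$, and there the baseline exceeds $1/8$. For $x_1\in[-\ell,-\ell+2]$ it changes by
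$$\frac{1-\eta}\eta\int_{x_1+\ell-1}^{x_1+\ell}h_\omega(u,x_2)\,du,$$
and there the baseline is at least $\eta/8$. The antiderivative of $h_\omega$ in the first coordinate is supported in the same cubes as $h_\omega$, and has $L^2$ norm at most $Cm^{-1}\|h_\omega\|_2$. Hence the $\chi^2$ divergence is at most
$$C(1+\eta^{-3}m^{-2})\|h_\omega\|_2^2\leqslant C\|h_\omega\|_2^2.$$
In both cases the Kullback–Leibler divergence of the sample is at most
$$Cc_0^2\,n\,\ell^{-2}m^{-2s-d}\sum_j\omega_j. \tag{A.12}$$

*Step 4: conclusion.* Put $\ell_n=1$ in design (I) and $\ell_n=(\log n)^{1/\nu}$ in design (II).

For integrated loss take $m^{2s+d}\asymp n/\ell_n^2$, so that $\ell\asymp\ell_n$. The Varshamov–Gilbert bound gives at least $2^{m^d/8}$ vectors whose Hamming distances from each other and from zero are at least $m^d/8$. By (A.11), the regression functions are separated by $cm^{-s}$ in $L^2(\mathcal X)$. The bound (A.12) is at most $Cc_0^2m^d$.

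For sup-norm loss take $m^{2s+d}\asymp n/(\ell_n^2\log n)$ and use the $m^d$ unit vectors. The separation is again $cm^{-s}$, and (A.12) is at most $Cc_0^2\log m$.

For small $c_0$, the risk is at least $cm^{-2s}$ in each case. Design (II) gives the claim for $\nu<\infty$. Design (I) gives it for $\nu=\infty$, and gives the complete-data lower bound for every $\nu$.

For the complete-data upper bound, use (3.3) at every $x$ with $Y_i^*\mathbf f_x(X_i)$ in place of $\widehat{\mathbf y}_x(X_i)$. The proof of Theorem 3.3 applies to the integrated risk, with $\mathcal R=0$ and the variance bound $\int_{\mathcal X}\mathbf E\|Y^*\mathbf f_x(X)\|^2dx\leqslant Cm^d\,\mathbf E|Y^*|^2$. □

**Proof of Corollary 3.5.** Set $\widehat\beta=1$, and let $\widehat\mu$ be $\mu$ conditioned on $[-L,L]$. Step 1 of Lemma A.1 gives the first two bounds of that lemma. Integrate the constraint in (3.2) against the law of $Y^*$ and use $\mathbb P(\Xi>L/2)\leqslant n^{-10}$. This gives
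$$|\mathbf E\widehat y_f(X)-\mathbf E[Y^*f(X)]|\leqslant n^{-3}+CLm^dn^{-5}.$$
So the conclusions of Lemma A.1 hold with $\mathcal R=C/n$, and the proof of Theorem 3.3 applies. □

**Proof of Theorem 3.6.** Again it suffices to consider grid points. Unless $P$ is fixed, the symbols $o_p$ and $O_p$ are uniform over the grid and over $\mathcal P$. On $\mathcal E$ let $v(x)$ be the conditional variance of $e_1^\top Q_x^{-1}W_i$, and put
$$\mathcal V(x)=\max\{c_*\sigma_n^2,v(x)\},\qquad T_n(x)=\sqrt{n/\mathcal V(x)}\;e_1^\top Q_x^{-1}(\overline W-\mathbf E_*W_i).$$
By (A.8)–(A.10), undersmoothing and $\epsilon_n\sqrt{\log n}\to0$,
$$\big|\sqrt{n/\mathcal V(x)}\,(\widehat\varphi_n(x)-\varphi(x))-T_n(x)\big|\leqslant C\mathcal R+o_p(1). \tag{A.13}$$

Apply the fact stated before (A.10) to $W_iW_i^\top/\sigma_n^2$ and to $m^{-d}\|\mathbf f_x(X_i)\|^2\|\mathbf q_x(X_i)\|^2$. This gives
$$\frac1n\sum_iW_iW_i^\top=\mathbf E_*[W_iW_i^\top]+o_p(\sigma_n^2),\qquad \frac1n\sum_i\|\mathbf f_x(X_i)\|^2\|\mathbf q_x(X_i)\|^2=O_p(m^d).$$
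By Theorem 3.3 and the form of $c_x$, we have $|\pi_x(X_i)-\widehat\varphi_n(x)|\leqslant o_p(1)\|\mathbf q_x(X_i)\|$. Thus the vectors in brackets in the definition of $\widehat{\mathcal V}_n$ differ from the $W_i$ by $o_p(\sigma_n)$ in empirical root mean square. Also $\|\mathbf E_*W_i\|=o_p(\sigma_n)$ by (A.9). Together with (A.10), this gives $\widehat{\mathcal V}_n(x)/\mathcal V(x)=1+o_p(1)$.

(i) For fixed $P$, Lemma A.1 gives $\mathcal R=o_p(1)$. It is thus enough to show that, on $\mathcal E$ and for each $z>0$,
$$\mathbb P_*(|T_n(x)|>z)\leqslant2-2\Phi(z)+o(1).$$
Put $\tau=c_*z^2(2-2\Phi(z))$. If $v(x)<\tau\sigma_n^2$, this is Chebyshev's inequality. Otherwise it follows from $\mathcal V(x)\geqslant v(x)$ and the Berry–Esseen theorem, whose error is at most $CLm^d/\sqrt{nv(x)}\leqslant C\sqrt{m^d/(\tau n)}\to0$.

(ii) Conditionally, $T_n(x)$ is a sum of independent centered terms bounded by $C\sqrt{m^d/n}$, with total variance at most one. Bernstein's exponential inequality gives
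$$\mathbb P_*\big(|T_n(x)|>\sqrt{2.5\,d\log n}\big)\leqslant2n^{-1.25d+o(1)}.$$
A union bound over the grid, (A.13) and $\mathcal R=O_p(1)$ complete the proof. □

### A.3. Proofs of Section 4

**Proof of Theorem 4.1.** Put $b=\mathbf E[Y^*\mathbf f(X)]=\mathbf E[\psi(Z)\mathbf f(X)]$. Applying Lemma A.1 to each $m^{d/2}f_j$ gives $\mathbf E[\|\widehat b-b\|^2\mathbb 1_{\mathcal E}]\leqslant CL^2M_n/n$. Decompose
$$\widehat b-\widehat\Gamma\vartheta_n=(\widehat b-b)+\mathbf E[\mathbf f(X)(\psi-\psi_n)(Z)]+(\Gamma-\widehat\Gamma)\vartheta_n.$$
The second term has norm at most $C\sqrt{\kappa_n}\,\delta_n$. The third has mean square at most $CM_n/n$, because $\psi_n$ is bounded and $\mathbf Ef_j^2(X)\leqslant C$.

With probability tending to one, the smallest singular value of $\widehat\Gamma$ is at least $\sqrt{\kappa_n}/2$. On that event,
$$\|\widehat\psi_n-\psi_n\|_Z\leqslant C\kappa_n^{-1/2}\|\widehat b-\widehat\Gamma\vartheta_n\|.$$
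The result follows from $\|\psi_n-\psi\|_Z\leqslant\delta_n$. □
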